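# Exact Gibbs Sampling under Improper Priors for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gelfand and Sahu (1999) found that, in an over-parameterized Gaussian linear model with a flat prior, a condition on the design matrix makes each Gibbs sweep return an exact draw of the estimable parameters. We ask which generalized linear models have a design with this property for all data and all replications of the experiment. Any redundant columns, any updating order and any fixed number of single-coordinate sweeps are allowed. We assume an intercept, a steep family with known dispersion, and an analytic link satisfying a mild integrability condition.

The main result is that an exact design exists if and only if the model is saturated. This holds for every canonical link whose cumulant function is not entire, and for every non-canonical link except the log link for the gamma family. Logistic and probit regression are included. We also treat balanced, unsaturated, hierarchical factorial models with canonical link and a response bounded below. There an exact design exists if and only if the family is Poisson and the model is decomposable, and such a design must be over-parameterized.

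KEY WORDS AND PHRASES: Decomposable model; Embedded posterior; Finite convergence; Over-parameterization; Products of projections.

## 1 Introduction

Redundant parameters can help a Gibbs sampler. Consider the Gaussian linear model with design matrix $X$, let $Q=X^TX$, and let $L$ be the lower triangle of $Q$, diagonal included. Theorem 3 of Gelfand and Sahu (1999) says that if $QL^{-1}Q=Q$ then, in the limit of a flat prior, the sampler draws the estimable parameters exactly, although the full posterior is improper. The theorem gives a sufficient condition for one family. For other generalized linear models (GLMs) the authors offer a Gaussian approximation and a logistic example.

Later work has explained much about redundant parameters. Liu and Wu (1999) and Meng and van Dyk (1999) study improper working priors in data augmentation. Zanella and Roberts (2021) compute the effect of parameterization and identifiability constraints in Gaussian multilevel models. Ascolani and Zanella (2024) justify replacing a Gibbs sampler by its Gaussian limit in large samples, an approximation used by Sahu and Roberts (1999).

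The closest work on exactness outside the Gaussian family concerns contingency tables. Iterative proportional fitting terminates in one cycle for suitably ordered decomposable models (Haberman, 1974), and Coons, Langer and Ruddy (2022) give a wider sufficient condition. Piccioni (2000) studies the corresponding Gibbs sampler. We know of no earlier result that decides whether a non-Gaussian model has *any* exact parameterization. The difficulty is that the number and the directions of the redundant columns are unrestricted.

We obtain three results, under the assumptions of Section 2. Theorem 1 shows that the condition of Gelfand and Sahu is necessary as well as sufficient. In a GLM with data near the model, the same condition at the observed information characterizes exactness in large samples.

Theorem 2, the main result, decides when this condition can hold for all such data. It can do so only in a saturated model, unless the link is canonical with an entire cumulant function or the model is gamma with log link.

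The normal and Poisson families have entire cumulant functions, and both are true exceptions. Theorem 3 shows that, for hierarchical factorial models with canonical link and a response bounded below, decomposable Poisson models are the only ones.

Section 2 defines the sampler and Section 3 gives the criterion. Section 4 proves the main result. Section 5 treats factorial models and returns to the logistic example. Section 6 summarizes and lists the cases left open.

## 2 The Embedded Gibbs Sampler

There are $n$ cells. Cell $i$ contains $Nv_i$ independent observations with average $y_i$. The positive integers $v_i$ are fixed, and $N\ge1$ counts replications of the experiment. Each observation has density $\exp\{\theta_i y-b(\theta_i)\}$ with respect to a nondegenerate measure, any known dispersion being absorbed into $\theta_i$ and $b$. Let $\Theta$ be the interior of the natural parameter space. We assume that the family is steep, that is, $|b'|\to\infty$ at any finite endpoint of $\Theta$.

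The linear predictor is $\eta=X\beta$, where $X$ has nonzero columns $x_1,\dots,x_p$. Their span $V\subset\mathbb R^n$ is the *model*, and $r=\dim V$. Any matrix with nonzero columns spanning $V$ is a *design* for $V$. The model is *saturated* if $r=n$.

We set $\theta_i=h(\eta_i)$, where $h$ is an analytic map from an open interval $J$ into $\Theta$ with $h'\ne0$. The link is *canonical* if $J=\Theta$ and $h$ is the identity, and *non-canonical* if $h$ is not affine. Write

$$
\mu=b'\circ h,\qquad \omega=(h')^2\,b''\circ h,\qquad \ell_y(s)=b(h(s))-yh(s).
$$

Products and functions of vectors are taken entrywise. We make two standing assumptions.

**(A1)** The rows of $X$ are distinct and $\mathbf 1\in V$.

**(A2)** For each $y\in\mu(J)$ there is an $N$ with $\int_J e^{-N\ell_y(s)}ds<\infty$.

Distinct rows are obtained by pooling observations with equal covariates. Assumption (A2) holds for every canonical link, since $\ell_y$ is then convex with a unique interior minimum. It also holds for the binomial probit, complementary log-log and log links, the Poisson identity and square root links, and the negative binomial log link.

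Under a flat prior the posterior for $\beta$ is improper if $p>r$. The embedded posterior of Gelfand and Sahu is

$$
\pi(d\eta)\propto e^{-NU_y(\eta)}d\eta,\qquad U_y(\eta)=\sum_i v_i\ell_{y_i}(\eta_i),\qquad \eta\in\Omega=V\cap J^n. \tag{1}
$$

Updating $\beta_j$ redraws $\eta$ on the line $\eta+\mathbb Rx_j$, with density proportional to (1). Hence $\eta$ is itself a Markov chain. Let $P$ be its kernel for one sweep through $j=1,\dots,p$.

A $N(0,\tau^2I)$ prior multiplies the $j$th conditional density by $e^{-\beta_j^2/2\tau^2}$. By dominated convergence, $P(\eta,\cdot)$ is the total variation limit of the corresponding sweeps as $\tau\to\infty$, wherever it is defined. This is the limit considered by Gelfand and Sahu.

When $\pi$ is proper, put

$$
\Delta_N=\int\|P(\eta,\cdot)-\pi\|_{TV}\,\pi(d\eta).
$$

We call $X$ *exact* if $\Delta_N=0$ for every $N$ and every data set for which $\pi$ is proper. Columns may repeat, and $k$ sweeps of $X$ form one sweep of $(X,\dots,X)$. So if $V$ has no exact design, no linear parameterization is exact after any fixed sequence of coordinate updates.

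## 3 A Criterion for Exactness

This section does not use (A1). For a weight vector $w$, define

$$
H_w(x,z)=\sum_i w_ix_iz_i,\qquad q_j(w)=H_w(x_j,x_j),\qquad T_jz=z-\frac{H_w(x_j,z)}{q_j(w)}x_j,
$$

and let $M(w)=T_p\cdots T_1$, acting on $V$. For positive $w$, the map $T_j$ is the $H_w$-orthogonal projection with kernel $\mathbb Rx_j$. On a centered Gaussian target with precision $H_w$, a sweep sends $z$ to $M(w)z$ plus independent noise. This description is standard; see Amit (1991) and Roberts and Sahu (1997).

Let $Q_w=X^T\mathrm{diag}(w)X$, with lower triangle $L_w$. Applying $T_1,\dots,T_p$ to $X\beta$ gives $X(\beta+s)$, where $Q_w\beta+L_ws=0$. Thus $M(w)X=X(I-L_w^{-1}Q_w)$. For positive $w$ the matrices $X$ and $Q_w$ have the same kernel, so $M(w)=0$ if and only if

$$
Q_wL_w^{-1}Q_w=Q_w. \tag{2}
$$

We next specify the data to which a Gaussian approximation applies. Fix $\eta^*\in\Omega$ and a small closed box $B\subset J^n$ centered there. Since $\ell_y'=h'(\mu-y)$, the function $\ell_y$ decreases up to $\mu^{-1}(y)$ and increases afterwards. So, for $y$ in a small open ball about $\mu(\eta^*)$, all the $\ell''_{y_i}(\eta_i)$ are bounded below by a positive constant on $B$. Moreover $U_y\ge U_y(\eta^*)+\delta$ outside the interior of $B$, for some $\delta>0$.

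For such $y$, the function $U_y$ has a unique minimizer $\hat\eta(y)$ on $\Omega$. It is the only stationary point in $B\cap V$, and it is analytic in $y$. Let $\mathcal O$ be the union of these balls, a connected open set containing $\mu(\Omega)$. On $\mathcal O$ define the observed weights

$$
w_i(y)=v_i\,\ell_{y_i}''(\hat\eta_i(y))>0.
$$

**Theorem 1**

*(a) In the normal model with identity link, $X$ is exact if and only if (2) holds at $w=v$. The iterates of $\eta$ are then independent draws from $\pi$, from every starting value.*

*(b) In any GLM of Section 2, suppose that the cell averages converge to $y\in\mathcal O$ as $N\to\infty$. Then $\pi$ is eventually proper and $\Delta_N$ converges. Its limit is zero if and only if (2) holds at $w=w(y)$.*

Sufficiency in (a) is the theorem of Gelfand and Sahu. The perturbation step in (b) follows the idea of Proposition 2.2 of Ascolani and Zanella (2024).

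**Proof:** For (a), center $\eta$ at its posterior mean. If $M(v)=0$, the sweep does not depend on its starting value, and by invariance its law is $\pi$. If $M(v)\ne0$, successive stationary iterates are correlated.

For (b), the integral $\int_\Omega e^{-N_0U_{y'}}$ is bounded for $y'$ near $y$, for some $N_0$. To see this, use $r$ of the $\eta_i$ as coordinates, apply (A2) to their factors, and bound the other factors. The bound is locally uniform because $e^{-N_0\ell_{y'}}$ is convex in $y'$.

Now center $\eta$ at the posterior mode and multiply by $\sqrt N$. Normalize the integrand to equal one at the mode. Its mass outside $B$ is $O(N^{r/2}e^{-N\delta})$. Inside $B$ it has a Gaussian upper bound and converges pointwise. Hence the rescaled posterior density $f$ converges in $L^1$ to the centered Gaussian density $\tilde f$ with precision $H_{w(y)}$.

Let $f_j,\tilde f_j$ be the marginals obtained by integrating along $x_j$. The $L^1$ distance between the two $j$th updates, averaged under $f$, is

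$$
\int|f-\tilde f f_j/\tilde f_j|\le\|f-\tilde f\|_1+\|f_j-\tilde f_j\|_1\le2\|f-\tilde f\|_1.
$$

Replace the initial law and the updates one at a time. The stationary laws of two successive iterates then differ by at most $(2p+1)\|f-\tilde f\|_1$. So $\Delta_N$ tends to its Gaussian counterpart, which vanishes if and only if $M(w(y))=0$. □

Call $X$ *asymptotically exact* if (2) holds at $w(y)$ for every $y\in\mathcal O$. By the law of large numbers, each such $y$ is a limit of possible cell averages. Therefore every exact design is asymptotically exact.

It will help to allow complex weights. The entries of $q_1\cdots q_pM$ are homogeneous polynomials in $w$. Let $Z\subset\mathbb C^n$ be their common zero set, a closed cone. Taking $y=\mu(\eta)$ shows that an asymptotically exact design satisfies

$$
v\,\omega(\eta)\in Z\qquad\text{for all }\eta\in\Omega. \tag{3}
$$

For a canonical link, (3) is equivalent to asymptotic exactness.

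If $X$ is not asymptotically exact, analyticity gives $w(y)\notin Z$ for almost every $y\in\mathcal O$. For a canonical link it also gives $v\omega(\eta)\notin Z$ for almost every $\eta\in\Omega$.

Write $V_{\mathbb C}$ for the complex span of $V$.

**Lemma 1** *If $w\in Z$ and $H_w$ is degenerate on $V_{\mathbb C}$, then $q_j(w)=0$ for some $j$.*

**Proof:** Otherwise $M(w)$ is defined and equals zero. But a nonzero vector in the kernel of $H_w$ is fixed by every $T_j$. □

## 4 Exactness and Saturation

Every Gaussian model has an exact design, for example an $H_v$-orthogonal basis. In other families one design must serve a whole family of weights. One might hope to achieve this by adding enough columns. For most GLMs this is impossible.

**Theorem 2** *In the setting of Section 2, suppose that either*

*(i) the link is canonical and $b$ does not extend to an entire function, or*

*(ii) the link is non-canonical, and the model is not gamma with log link up to affine changes of the response and predictor.*

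*Then the following are equivalent: $V$ has an exact design; $V$ has an asymptotically exact design; $V$ is saturated.*

*If $V$ is not saturated then, for every design and almost every $y\in\mathcal O$, the limit in Theorem 1(b) is positive for every fixed number of sweeps. Under (i), this also holds almost surely for data generated from almost every true $\eta\in\Omega$.*

Case (i) includes the gamma, negative binomial and inverse Gaussian families, for which $\Theta\ne\mathbb R$. It also includes the binomial and every other bounded response. Indeed $e^b$ is then entire of exponential type, and if it had no zeros Hadamard's factorization theorem would make $b$ affine.

One implication is immediate. If $V=\mathbb R^n$, the $\eta_i$ are independent under $\pi$, so any design ending in the columns of $I_n$ is exact. In view of Section 3, it remains to show that asymptotic exactness forces $r=n$.

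### 4.1 Unbounded Weights

The next lemma removes the dependence on the number of columns. Sending one weight to infinity confines the problem to a hyperplane, which permits induction on the dimension.

**Lemma 2** *Let $a_1,\dots,a_n$ be pairwise non-proportional linear forms spanning the dual of an $r$-dimensional real space $V$. Suppose that $C=\{\zeta:a_i\zeta>0\text{ for all }i\}$ is nonempty. Let each $f_i$ be positive and analytic on an interval $(0,\delta)$, and unbounded near zero. Put*

$$
H^\zeta(x,z)=\sum_i f_i(a_i\zeta)\,(a_ix)(a_iz).
$$

*Suppose that there are fixed nonzero vectors $x_1,\dots,x_p$ whose $H^\zeta$-orthogonal projections satisfy $T_p\cdots T_1=0$ for all sufficiently small $\zeta\in C$. Then $n=r$.*

**Proof:** The case $r=1$ is trivial. If $r=2$, each $T_j$ has rank one, so the product vanishes only if $H^\zeta(x_j,x_{j+1})=0$ for some $j$. By analyticity one $j$ serves for all small $\zeta\in C$:

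$$
\sum_i(a_ix_j)(a_ix_{j+1})f_i(a_i\zeta)=0.
$$

Fix $i$ and differentiate once along $\ker a_k$ for each $k\ne i$. Only the $i$th term survives. Since $f_i$ is not a polynomial, $(a_ix_j)(a_ix_{j+1})=0$. A nonzero vector in the plane is annihilated by at most one of the forms, so $n=2$.

Let $r\ge3$ and fix $e\in C$. Rescaling the forms and adjusting the $f_i$, we may assume $a_ie=1$ for all $i$. The $a_i$ are then distinct points whose convex hull is a polytope of dimension $d=r-1$. Take any vertex, say $a_1$, and put $K=\ker a_1$. Because $a_1$ is a vertex, there are points $\zeta\in K$ at which all the other forms are positive.

Take any such $\zeta$ that is sufficiently small. Consider $H^{\zeta+se}$ as $s\downarrow0$ along a sequence with $f_1(s)\to\infty$. If $x_j\notin K$, then $T_j$ converges to the map

$$
z\mapsto z-\frac{a_1z}{a_1x_j}\,x_j,
$$

which is the identity on $K$. If $x_j\in K$, then $T_j$ converges to a map preserving $K$. On $K$, that map is the orthogonal projection for the form $\sum_{k\ne1}f_k(a_k\zeta)\,a_k\otimes a_k$. Thus the product of the projections belonging to the $x_j\in K$ vanishes on $K$.

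Group the restrictions $a_k|_K$, $k\neq 1$, into proportionality classes. Within a class we have $a_k|_K=c_ka$ with $c_k>0$. The class contributes the weight function $\sum_kc_k^2f_k(c_ks)$, which is again positive, analytic and unbounded near zero. By induction there are exactly $d$ classes.

Two forms are in the same class precisely when they lie on the same ray from $a_1$. At least $d$ edges leave a vertex of a $d$-dimensional polytope, so these $d$ rays are the edges. Hence every other $a_k$ lies on an edge at $a_1$, and the polytope is a simplex. The same conclusion holds at every vertex. A point $a_k$ that was not a vertex would lie in the interior of one edge, and that edge would have to contain all $d+1\ge3$ vertices. So every $a_k$ is a vertex, and $n=d+1=r$. □

The differentiation used for $r=2$ is familiar from proofs of the Darmois–Skitovich theorem; see Kagan, Linnik and Rao (1973).

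By (A1), the coordinate forms $a_i\zeta=\zeta_i$ on $V$ meet the requirements of the lemma. Taking $f_i(s)=1/s$ gives the following.

**Corollary 1** *If $r<n$, then $Z$ contains no nonempty open subset of $\mathbb R^n$.*

Indeed, such a subset would force $Z=\mathbb C^n$. Note also that (3) at a constant $\eta$ gives $v\in Z$. Thus, for every family and link, a given unsaturated design can be exact only for allocations $v$ in a proper algebraic cone.

### 4.2 Canonical Links

**Proof of Theorem 2 under (i):** Here $\omega=b''$. Suppose first that $\Theta$ has a finite endpoint $\theta_0$. By steepness, $b''$ is unbounded near $\theta_0$. Put $\eta=\theta_0\mathbf 1\pm\zeta$ in (3), with the sign pointing into $\Theta$. Lemma 2 applies with $f_i(s)=v_ib''(\theta_0\pm s)$.

Now let $\Theta=\mathbb R$. The Laplace transform $\Lambda=e^b$ is entire. Since $b$ is not entire, $\Lambda$ has a complex zero $\theta_0$, say of order $m$. The function $b''=(\Lambda'/\Lambda)'$ is meromorphic, with

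$$
b''(\theta_0+s)=-m/s^2+O(1).
$$

By analytic continuation, (3) holds on $V_{\mathbb C}$ away from the poles. Take $\eta=\theta_0\mathbf 1+\epsilon\zeta$, where $\zeta\in V$ has positive entries. Multiply the weights by $-\epsilon^2/m$ and let $\epsilon\to0$. Since $Z$ is a closed cone, $v\zeta^{-2}\in Z$. Lemma 2 applies with $f_i(s)=v_i/s^2$. □

### 4.3 Other Links

For a non-canonical link the residuals also enter the weights.

**Proof of Theorem 2 under (ii):** Suppose that $X$ is asymptotically exact and $r<n$. Put $g=h''/h'$, which is not identically zero, and

$$
\rho=v\,h'(\eta)\{y-\mu(\eta)\}.
$$

The likelihood equations say that $\rho\in V^\perp$, the Euclidean orthogonal complement. Every $\eta\in\Omega$, with every sufficiently small $\rho\in V^\perp$, arises from some $y\in\mathcal O$ with $\hat\eta(y)=\eta$. Computing $w(y)$ gives

$$
v\,\omega(\eta)-\rho\,g(\eta)\in Z. \tag{4}
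$$

The equations of $Z$ are polynomial, so (4) holds for all $\rho\in V^\perp$. There are three cases.

*Case 1: $\omega$ is not constant.* Choose $c\in J$ with $\omega'(c)g(c)\ne0$. The derivative of the left side of (4) at $(c\mathbf 1,0)$ is

$$
(\zeta,\rho)\mapsto\omega'(c)\,v\zeta-g(c)\rho.
$$

If $\zeta\in V$ and $v\zeta\in V^\perp$, then $\sum v_i\zeta_i^2=0$. So the derivative is an isomorphism from $V\times V^\perp$ to $\mathbb R^n$. This contradicts Corollary 1.

*Case 2: $\omega$ is constant and $g$ is not.* Let $\lambda(\eta,\rho)$ be the largest eigenvalue of $H_{\rho g(\eta)}$ relative to $H_v$ on $V$. If all these forms vanished, $V$ would be closed under multiplication. It contains $\mathbf 1$ and separates the cells, so it would equal $\mathbb R^n$. Changing the sign of $\rho$ if necessary, we conclude that $\lambda>0$ on a nonempty open set.

On that set, (4) and scaling give $\lambda v-\rho g(\eta)\in Z$. The associated form is positive semidefinite and degenerate. By Lemma 1 some column has zero length for this form, and so lies in its kernel. There are finitely many columns, so one column $u$ does this on a smaller open set.

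Let $V_0=\{z\in V:H_v(u,z)=0\}$. For each $z\in V_0$,

$$
\sum_i\rho_ig(\eta_i)u_iz_i=0
$$

on that open set, and hence on all of $\Omega\times V^\perp$. Differentiate in $\eta$ at a point $c\mathbf 1$ with $g'(c)\ne0$. This gives $uzV\subset V$.

The set $\mathcal A=\{f\in\mathbb R^n:fV\subset V\}$ is an algebra containing $\mathbf 1$. It therefore consists of the functions constant on the blocks of a partition of the cells, and $V$ is the direct sum of its restrictions to the blocks. We have $\sum\rho_ig(\eta_i)u_i^2>0$ for some $(\eta,\rho)$. So there is a block $D$ on which $u$ is not identically zero and $V|_D\ne\mathbb R^D$. On $D$, the product $uz$ is constant for every $z\in V_0$.

Suppose all these constants are zero. Since $V=\mathbb Ru\oplus V_0$, the restriction of $V$ to $\{i\in D:u_i\ne0\}$ has dimension one. By (A1) this set is a single cell. Its indicator is a multiple of $u\mathbf 1_D$, so it belongs to $V$ and hence to $\mathcal A$. Then $D$ is that one cell, a contradiction.

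Otherwise $u$ has no zeros on $D$, and $V|_D$ is spanned by $u$ and $1/u$. As $\mathbf 1\in V$, the values of $u$ on $D$ satisfy a nontrivial equation of degree at most two. By (A1), $D$ has at most two cells and $V|_D=\mathbb R^D$. This is again a contradiction.

*Case 3: both $\omega$ and $g$ are constant.* Then $h(s)=\theta_0+ce^{gs}$ with $cg\ne0$, and $b''(\theta)$ is proportional to $(\theta-\theta_0)^{-2}$. This is the excluded gamma model with log link. □

## 5 Factorial Models

### 5.1 Theoretical Results

Let the cells be all level combinations of finitely many factors, each with at least two levels. For a set $S$ of factors, let $V_S$ be the functions depending only on $S$. A *hierarchical* model has the form $V=V_{C_1}+\dots+V_{C_m}$, where the generators $C_k$ cover all the factors and none contains another.

The model is *decomposable* if the generators can be ordered so that, for $k\ge2$, the set $C_k\cap(C_1\cup\dots\cup C_{k-1})$ lies in one earlier generator. Equivalently, the generators are the cliques of a graph with no chordless cycle of length four or more (Lauritzen, 1996).

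**Theorem 3** *Let $V$ be hierarchical and unsaturated. Suppose that the link is canonical and the response is bounded below.*

*(a) If $V$ has an asymptotically exact design, then the family is Poisson, up to an affine change of the response, and $V$ is decomposable.*

*(b) If the family is Poisson, $V$ is decomposable and $\log v\in V$, then $V$ has an exact design. It consists of the indicators of the marginal cells of $C_1,\dots,C_m$, taken in the order above.*

*(c) For the Poisson family, no design of full column rank is asymptotically exact in any fixed number of sweeps.*

A balanced layout has $\log v\in V$, so for such layouts (a) and (b) give a necessary and sufficient condition. By (c), exactness requires an improper posterior for $\beta$.

Part (b) is the sampling version of one-cycle proportional fitting. It rests on known independence properties (Dawid and Lauritzen, 1993; Piccioni, 2000), and we prove it for completeness. The converse needs a way of passing to subtables.

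**Lemma 3** *Suppose that $J=\mathbb R$, that $\omega(s)\to0$ as $s\to-\infty$, and that (3) holds. Let $F\ne\emptyset$ be the zero set of a nonnegative $\zeta\in V$. Then (3) holds for the design obtained by keeping the rows in $F$ and discarding zero columns.*

**Proof:** Use the weights $v\omega(\eta-s\zeta)$ and let $s\to\infty$. The coefficient $H_w(x_j,z)/q_j(w)$ is a weighted average of the ratios $z_i/x_{ij}$ over the support of $x_j$. So the $T_j$ stay bounded.

Let $R$ denote restriction to $F$. If $Rx_j=0$, then $RT_j=R$. Otherwise $RT_j\to\bar T_jR$, where $\bar T_j$ is the projection for the restricted design. Hence $0=RM\to\bar MR$, and $\bar M=0$. □

**Proof of Theorem 3(a):** By Theorem 2, $b$ is entire and $\Theta=\mathbb R$. As $\theta\to-\infty$, the response converges in mean square to the lower end of its support. So $\omega(\theta)\to0$ and Lemma 3 applies.

*Reduction.* Choose a minimal set of factors lying in no generator, and let $k\ge2$ be its size. Keep two levels of each of these factors and one level of every other factor. The retained cells form the zero set of a sum of main effect indicators. Lemma 3 leads to the $2^k$ table with only its highest interaction missing:

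$$
V=\Big\{\eta:\sum_i\sigma_i\eta_i=0\Big\}, \tag{5}
$$

where $\sigma_i=\pm1$ is the parity of cell $i$.

If the original model is not decomposable, we can reach (5) with $k\ge3$. Join two factors when they share a generator. If the generators are not the cliques of this graph, there is a minimal set as above with $k\ge3$. Otherwise there is a chordless cycle $1,\dots,l$ with $l\ge4$. Keep two levels of each factor on the cycle and one level of the others. Then keep only the cells where factors $3,\dots,l$ agree. This is permitted because the indicator that two adjacent factors disagree belongs to the model. The result is (5) with $k=3$.

*The family.* Work in (5). Since $\omega$ is not constant, $\psi=\omega/\omega'$ is defined on some interval. Consider those $\eta\in V$ with entries in this interval. The map $(s,\eta)\mapsto e^sv\omega(\eta)$ takes values in $Z$. In logarithmic coordinates its derivative has range $\mathbb R\mathbf 1+V/\psi(\eta)$. This range is $\mathbb R^n$ unless $\psi(\eta)\in V$. By Corollary 1, therefore, $\sum\sigma_i\psi(\eta_i)=0$.

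Give two cells of equal parity the values $c+s$ and $c-s$, and give all other cells the value $c$. We obtain

$$
\psi(c+s)+\psi(c-s)=2\psi(c).
$$

So $\psi(\theta)=\alpha\theta+\gamma$, and $\omega=(\alpha\theta+\gamma)\omega'$ on all of $\mathbb R$. Since $\omega$ has no real zeros, $\alpha=0$. Thus $b''$ is an exponential function and the family is Poisson. We may take $\omega(\theta)=e^\theta$.

*The model.* It remains to rule out (5) with $k\ge3$. Write $\prod_+$ and $\prod_-$ for products over the cells of each parity, and put $\kappa=\prod_+v_i/\prod_-v_i$. By analytic continuation, $Z$ contains $ve^\eta$ for all $\eta\in V_{\mathbb C}$. These are all the vectors $w$ with nonzero entries and $\prod_+w_i=\kappa\prod_-w_i$.

On the hyperplane $E=\{\xi\in\mathbb C^n:\sum\xi_i=0\}$, take an irreducible factor $\Gamma$ of

$$
\kappa\prod\nolimits_+\xi_i-\prod\nolimits_-\xi_i,
$$

and let $D\subset E$ be its zero set. The coordinates are pairwise non-proportional on $E$, so none of them divides this polynomial. Hence the set $D^*$ of points of $D$ with no zero coordinate is dense in $D$.

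For $\xi\in D^*$, the vector $w=1/\xi$ belongs to $Z$. Also $\sigma\xi$ lies in $V_{\mathbb C}$ and in the kernel of $H_w$. By Lemma 1 and the irreducibility of $D$, a single column $u$ satisfies

$$
\sum_l u_l^2/\xi_l=0\qquad\text{on }D^*. \tag{6}
$$

Choose $i$ with $u_i\ne0$. By symmetry we may assume $\sigma_i=1$. On $E\cap\{\xi_i=0\}$, the polynomial $\Gamma$ is homogeneous of positive degree and divides $\prod_-\xi_l$. So $D$ contains $E_0=E\cap\{\xi_i=\xi_j=0\}$ for some $j$ with $\sigma_j=-1$. On $D^*$ we have

$$
\frac{\xi_j}{\xi_i}=G(\xi),\qquad G(\xi)=\kappa\,\frac{\prod_{+,\,l\ne i}\xi_l}{\prod_{-,\,l\ne j}\xi_l}.
$$

Multiply (6) by $\xi_j$ and approach a point of $E_0$ whose other coordinates are nonzero. This gives $u_i^2G+u_j^2=0$, so $G$ is constant on $E_0$. But the other $n-2\ge6$ coordinates are pairwise non-proportional on $E_0$, so no factor in $G$ cancels. This contradiction proves (a). □

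Reductions to small subtables of this kind are common in the algebraic study of log-linear models; compare Geiger, Meek and Sturmfels (2006).

**Proof of Theorem 3(b):** Absorb $\log(Nv)\in V$ into $\eta$. If $t$ is the table of total counts, the posterior density is proportional to $\exp\{\sum t_i\eta_i-\sum e^{\eta_i}\}$. The indicators for one generator have disjoint supports. Updating them in turn is therefore a block update along $V_{C_k}$.

We show by induction on $m$ that the sweep is exact from every starting value. This is clear for $m=1$. For $m>1$, put

$$
A=C_1\cup\dots\cup C_{m-1},\qquad S=A\cap C_m,\qquad V'=V_{C_1}+\dots+V_{C_{m-1}}.
$$

Choose $W$ with $V_{C_m}=V_S\oplus W$. Since $V_S\subset V'$, we have $V=V'\oplus W$. Write $\eta=\eta'+\phi$ accordingly.

Let $\alpha$ be the logarithm of the $A$-margin of $e^\eta$. Then $\alpha=\eta'+c(\phi)$ with $c(\phi)\in V_S$, so the change to $(\alpha,\phi)$ has unit Jacobian. With $t^A$ the $A$-margin of $t$, the density becomes

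$$
\exp\Big\{\sum_at^A_a\alpha_a-\sum_ae^{\alpha_a}\Big\}\,\exp\Big\{\sum_it_i\,(\phi-c(\phi))_i\Big\}.
$$

Thus $\alpha$ and $\phi$ are independent, and $\alpha$ has the posterior of the smaller model.

The first $m-1$ blocks leave $\phi$ fixed and, by induction, draw $\alpha$ exactly. The last block draws $\phi$ afresh from its marginal. Independently, it updates $\alpha$ along $V_S$, which preserves the law of $\alpha$. The result has law $\pi$. □

**Proof of Theorem 3(c):** Suppose that $p=r$ and that some fixed number of sweeps is asymptotically exact. Then $M(w)$ is nilpotent for every $w=ve^\eta$ with $\eta\in V$. It is similar to $I-L_w^{-1}Q_w$, so $\det Q_w=\det L_w$. This is equality in Hadamard's inequality, and hence $Q_w$ is diagonal.

The functions $e^{\eta_i}$ are linearly independent on $V$, so the columns of $X$ have disjoint supports. Since $\mathbf 1\in V$, the supports cover the cells and each column is constant on its support. Since the rows are distinct, each support is one cell. Thus $V$ is saturated, contrary to assumption. □

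### 5.2 Examples

Consider the additive model for a balanced two-way table, with the row indicators followed by the column indicators. For Poisson counts, write the expected total in cell $(i,j)$ as $a_ib_j$. A sweep sets $a_i=G_i/\sum_jb_j$ and then $b_j=G_j'/\sum_ia_i$. Here the $G_i$ and $G_j'$ are independent gamma variables whose shapes are the row and column totals. Hence

$$
a_ib_j=G_iG'_j\Big/\sum_kG_k,
$$

whatever the starting value. By Theorem 3(c), deleting a column to make the parameters identifiable destroys this property.

Now use the same design for a $2\times2$ logistic model. Condition (2) says that the centered row and column indicators are orthogonal under $w$, that is, $w_{11}w_{22}=w_{12}w_{21}$. The weights are proportional to $\cosh^{-2}(\eta_{ij}/2)$, and $\eta_{11}+\eta_{22}=\eta_{12}+\eta_{21}$. So the condition reduces to $|\eta_{11}-\eta_{22}|=|\eta_{12}-\eta_{21}|$. Thus $\Delta_N\to0$ precisely when one of the two true main effects is zero. By Theorem 2, no other design works for all parameter values.

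Finally, the logistic growth curve model fitted by Gelfand and Sahu has twelve distinct covariate patterns and rank five. Their design satisfies (2) at constant weights, and they report a very small autocorrelation under a vague prior. Theorem 2 shows that neither this design nor any enlargement of it with the same column space is exact. For almost every true parameter, some dependence between iterates persists at every fixed lag as the experiment is replicated.

## 6 Summary

The Gaussian condition of Gelfand and Sahu is necessary as well as sufficient, and its weighted form governs large-sample exactness in GLMs. Under the hypotheses of Theorem 2, no amount of over-parameterization makes an unsaturated model exact. Among balanced, unsaturated, hierarchical models with canonical link and a response bounded below, exactness occurs precisely for decomposable Poisson models. There it requires redundant parameters.

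The classification is not complete in three cases:

- the gamma family with log link;
- non-Gaussian canonical models with entire $b$ that fall outside Theorem 3, including non-hierarchical Poisson models;
- decomposable Poisson models with $\log v\notin V$.

Theorem 1 and Corollary 1 still give necessary conditions in these cases. Theorems 2 and 3 determine which models have an exact design, but they do not list all such designs. All the results concern single-coordinate updates with known dispersion.

## REFERENCES

Amit, Y. (1991) On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions. *J. Multivariate Anal.*, **38**, 82–99.

Ascolani, F. and Zanella, G. (2024) Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.*, **52**. arXiv:2304.06993.

Coons, J. I., Langer, C. and Ruddy, M. (2022) Rational partition models under iterative proportional scaling. arXiv:2206.00173.

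Dawid, A. P. and Lauritzen, S. L. (1993) Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.*, **21**, 1272–1317.

Geiger, D., Meek, C. and Sturmfels, B. (2006) On the toric algebra of graphical models. *Ann. Statist.*, **34**, 1463–1492.

Gelfand, A. E. and Sahu, S. K. (1999) Identifiability, improper priors, and Gibbs sampling for generalized linear models. *J. Amer. Statist. Assoc.*, **94**, 247–253. Theorem numbering follows the manuscript of September 1998.

Haberman, S. J. (1974) *The Analysis of Frequency Data.* Chicago: University of Chicago Press.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973) *Characterization Problems in Mathematical Statistics.* New York: Wiley.

Lauritzen, S. L. (1996) *Graphical Models.* Oxford: Clarendon Press.

Liu, J. S. and Wu, Y. N. (1999) Parameter expansion for data augmentation. *J. Amer. Statist. Assoc.*, **94**, 1264–1274.

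Meng, X.-L. and van Dyk, D. A. (1999) Seeking efficient data augmentation schemes via conditional and marginal augmentation. *Biometrika*, **86**, 301–320.

Piccioni, M. (2000) Independence structure of natural conjugate densities to exponential families and the Gibbs' sampler. *Scand. J. Statist.*, **27**, 111–127.

Roberts, G. O. and Sahu, S. K. (1997) Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. R. Statist. Soc.* B, **59**, 291–317.

Sahu, S. K. and Roberts, G. O. (1999) On convergence of the EM algorithm and the Gibbs sampler. *Statistics and Computing*, **9**, 55–64.

Zanella, G. and Roberts, G. O. (2021) Multilevel linear models, Gibbs samplers and multigrid decompositions (with discussion). *Bayesian Analysis*, **16**, 1309–1391.
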